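\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\UU}{\mathcal{U}}

\title{Distributionally Robust Optimization with Optimal Confidence\\ Bands for Block-Unimodal Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A confidence band for a density yields an ambiguity set for distributionally robust optimization (DRO) that contains only continuous distributions. The bands used for this purpose so far are either univariate, or require known smoothness constants and suffer from the curse of dimensionality. We show that Khintchine's form of unimodality removes both restrictions. For block-unimodal densities on $\RR^m$, we construct a band with finite-sample coverage and integrated width $O(N^{-1/3}(\log N)^{(2m-1)/3})$, where $N$ is the sample size. No smoothness is assumed. We prove a matching lower bound, including the power of the logarithm, that holds for every valid band at each individual regular density. When the significance level decays faster than any power of $N$, we also find the exact constant. In that regime our band is, to first order, the least conservative one for all bounded cost functions simultaneously, and its worst-case cost is the true cost plus a weighted mean absolute deviation. The constant is the value of a one-dimensional convex program. The same rate for the robust cost is attainable when the mode is unknown.
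\end{abstract}

\section{Introduction}

A stochastic program selects a decision $x$ from a set $\X$ before a random vector $\xi\in\RR^m$ with density $p^\star$ is revealed:
\begin{equation}\label{eq:sp}
v^\star:=\inf_{x\in\X}\Big\{v(x):=\int f(x,\xi)p^\star(\xi)\,d\xi\Big\}.
\end{equation}
When $p^\star$ is known only through $N$ independent observations, \emph{distributionally robust optimization} (DRO) replaces it with an ambiguity set $\DD$ that contains $p^\star$ with probability at least $1-\alpha$:
\begin{equation}\label{eq:dro}
v_\DD^\star:=\inf_{x\in\X}\Big\{v_\DD(x):=\sup_{p\in\DD}\int f(x,\xi)p(\xi)\,d\xi\Big\}.
\end{equation}

Chen, Lin and Xu \cite{CLX} proposed taking for $\DD$ all densities that lie in a confidence band, and they supplied two bands. The first, due to Hengartner and Stark \cite{HS}, needs only unimodality for its validity. Its width is of order $(\log N/N)^{1/3}$ at Lipschitz densities, but it is confined to $m=1$. The second is built around a kernel estimate and applies for every $m$. It requires the H\"older exponent and constant of $p^\star$, and its width is at best of order $(\log N/N)^{1/(m+2)}$. For both bands, \cite{CLX} shows that $v_\DD^\star\to v^\star$. Two questions remain. Can shape information alone produce a multivariate band that keeps the univariate rate? And how conservative must DRO with a band be?

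We answer both questions for \emph{block-unimodal} densities. By Khintchine's theorem, a random variable is unimodal about $0$ exactly when it is the product of a uniform variable and an independent, arbitrary scale. Block unimodality asks for this representation in each coordinate and allows any dependence among the scales. Our contributions are as follows.
\begin{itemize}
\item We construct a band that is valid for every $N$ and has integrated width $O(N^{-1/3}(\log N)^{(2m-1)/3})$ at fixed $\alpha$. The exponent $1/3$ is already minimax for estimating a univariate monotone density \cite{Birge}.
\item We show that no valid band has a smaller order of width at any regular density whose scale distribution is not purely singular. In particular, the power of the logarithm is exact.
\item When $\log(1/\alpha)/\log N\to\infty$, the upper and lower bounds have the same constant. This identifies the smallest possible first-order term of $v_\DD(x)-v(x)$ for every bounded cost function.
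\end{itemize}

The main idea is to bracket the indicator of an orthant between two functions that differ from it only on a hyperbolic cross. Their mixed derivatives are kernels whose biases have known signs. The best such kernels, and the least favorable perturbations of $p^\star$, are governed by a single variable, the logarithm of the volume of a box. This reduces the $m$-dimensional problem to a dual pair of problems on the line.

Section~\ref{sec:dro} states the model and the main theorem. Section~\ref{sec:bands} constructs the band and gives the lower bounds. Section~\ref{sec:num} treats computation. The longer proofs are in the Appendix.

\subsection{Literature review}

Four lines of work are close to ours.
\begin{itemize}
\item \emph{Shape-restricted bands.} Univariate bands appear in \cite{HS,Dumbgen,Walther}. The use of a pair of kernels with one-sided biases is due to D\"umbgen \cite{Dumbgen}. Datta, Mukherjee and Sen \cite{DMS} extend it to coordinatewise monotone and to convex regression functions, with widths $(\log N/N)^{1/(m+2)}$ and $(\log N/N)^{2/(m+4)}$ at smooth functions. Coordinatewise monotonicity cannot give an exponent better than $1/(m+2)$ even for density estimation \cite{BD}.

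\item \emph{Block unimodality.} The notion is classical \cite{DJ}, and Lam, Liu and Zhang \cite{LLZ} compare it with other shape constraints for DRO. Pavlides and Wellner \cite{PW} study maximum likelihood estimation on one orthant and prove a pointwise lower bound of order $N^{-1/3}$. Using the bracketing bounds of Gao \cite{Gao}, Kim, Kur and Guntuboyina \cite{KKG} obtain the squared Hellinger rate $N^{-2/3}(\log N)^{4m-2}$ for densities bounded above and below. These results concern estimation and leave a logarithmic gap. We know of no earlier band that exploits this constraint.

\item \emph{Conservatism of DRO.} To first order, divergence balls add a standard deviation to the cost \cite{DGN}, and Wasserstein balls add a gradient norm \cite{GCK}. The least conservative procedures under rapidly vanishing $\alpha$, without shape information, are studied in \cite{VEK,BVP}. We obtain both an expansion and an optimality theorem for bands.

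\item \emph{Techniques.} Hyperbolic crosses are standard for mixed smoothness \cite{DTU}. Duality between optimal kernels and least favorable perturbations comes from optimal recovery \cite{Donoho}. Our lower bound at fixed $\alpha$ uses sparse mixtures, as in signal detection \cite{Ingster}; see \cite{CLM} for mixture arguments applied to bands.
\end{itemize}

\subsection{Notation and terminology}

Throughout, $m\ge2$, $N\ge3$ and $[m]=\{1,\dots,m\}$. Inequalities, products, quotients and logarithms of vectors are coordinatewise. We write $\pi(z)=\prod_i|z_i|$ and $\partial=\partial_1\cdots\partial_m$. The Lebesgue measure of a set $A$ is $|A|$, and $\I$ denotes an indicator. We fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We put
\[
\Lambda(L)=\frac{L^{m-1}}{(m-1)!},\qquad n=\frac{N}{\log(N/\alpha)},\qquad \rho=n^{-1/3}(\log n)^{2(m-1)/3}.
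\]
In asymptotic statements, $m$ is fixed and $\alpha=\alpha_N\in(0,1)$ is any sequence with $n\to\infty$. The \emph{high-confidence regime} is the case in which, in addition, $\log(1/\alpha)/\log N\to\infty$. The letter $C$ denotes constants that do not depend on $N$, $\alpha$ or $L$.

\section{Distributionally Robust Optimization under Block Unimodality}\label{sec:dro}

We observe an independent sample $\hat\xi^1,\dots,\hat\xi^N$ from $p^\star$. The following is the $m$-dimensional form of Assumption~1 in \cite{CLX}, after the mode is moved to the origin and the axes are rescaled.

\begin{assumption}\label{ass}~
\begin{itemize}
\item[A1.] $p^\star$ is supported in $\Xi=[-1,1]^m$.
\item[A2.] $\xi$ has the law of $(Y_1Z_1,\dots,Y_mZ_m)$, where $Y$ is uniform on $[0,1]^m$ and independent of $Z$.
\item[A3.] $p^\star\le U$ for a known constant $U$.
\end{itemize}
\end{assumption}

Let $\UU$ be the class of such densities. Condition A2 holds exactly when, given some latent variable of any dimension, the coordinates are independent and unimodal about $0$. Truncated models of conditionally independent normal returns with arbitrarily dependent volatilities are an example. Densities in $\UU$ may be discontinuous and may vanish on part of $\Xi$.

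Put $\nu(dz)=\PP(Z\in dz)/\pi(z)$. Off the coordinate hyperplanes, we use the version
\begin{equation}\label{eq:rep}
p^\star(\xi)=\nu\{z:\ z/\xi\ge1\}.
\end{equation}
A nonnegative measure $\nu$ on $\Xi\cap\{\pi>0\}$ defines a member of $\UU$ if and only if $\int\pi\,d\nu=1$ and each orthant has mass at most $U$. Let $g$ be the density of the absolutely continuous part of $\nu$, so that $g=|\partial p^\star|$ where $p^\star$ is smooth. We call $p^\star$ \emph{regular} if $g$ has a version that is continuous almost everywhere. Regularity is used only in lower bounds. We set
\[
w=(p^\star g)^{1/3},
\]
which is integrable because $g$ is integrable and $p^\star$ is bounded.

A pair $(l,u)$ of jointly measurable functions of $\xi$ and the sample, with values in $[0,U]$, is a \emph{valid band} if, for every $p^\star\in\UU$,
\[
\PP\{l(\xi)\le p^\star(\xi)\le u(\xi)\text{ for all }\xi\in\Xi\text{ with }\pi(\xi)>0\}\ge1-\alpha .
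\]
On this event we say that the band \emph{covers} $p^\star$. The ambiguity set is $\DD=\{p:\ l\le p\le u,\ \int_\Xi p=1\}$.

The cost $f$ takes values in $[0,1]$ and is measurable in $\xi$. The set $\X$ is arbitrary; it may, for instance, consist of all nonanticipative policies of a multistage problem. Define the weighted mean absolute deviation
\[
\Gamma(x)=\min_{\lambda\in[0,1]}\int_\Xi|f(x,\xi)-\lambda|\,w(\xi)\,d\xi .
\]
With $\kappa_m\in(0,\infty)$ as in \eqref{eq:kappa} below, let
\[
K_m=\kappa_m\big(18^{m-1}((m-1)!)^2\big)^{-1/3},\qquad
(c_-,c_+)=\begin{cases}(K_m,\ K_m)&\text{in the high-confidence regime,}\\[2pt]
\big(\tfrac16m^{-1/3}K_m,\ m^{1/3}K_m\big)&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $p^\star\in\UU$ and $\delta>0$. Each inequality below holds simultaneously for all $f$ and $x$.
\begin{itemize}
\item[(a)] The band of Algorithm~\ref{alg} is valid. When it covers $p^\star$, we have $0\le v_\DD(x)-v(x)\le\int(u-l)$. For $n\ge2$, we have $\Ep\int(u-l)_+\le C\rho$, where $C$ depends only on $m$ and $U$.
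\item[(b)] For this band, with probability at least $1-\alpha-o(1)$,
\[
v_\DD(x)-v(x)\le\rho\,\big(c_+\Gamma(x)+\delta\big).
\]
\item[(c)] If $p^\star$ is regular, then for every sequence of valid bands, with probability at least $1-2\alpha-o(1)$,
\[
v_\DD(x)-v(x)\ge\rho\,\big(c_-\Gamma(x)-\delta\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
When a band covers $p^\star$, the dual formula of \cite{CLX} can be written as
\begin{equation}\label{eq:dual}
v_\DD(x)-v(x)=\min_{\lambda\in[0,1]}\int\big[(u-p^\star)(f-\lambda)_++(p^\star-l)(\lambda-f)_+\big].
\end{equation}
Indeed, $\int f(p-p^\star)=\int(f-\lambda)(p-p^\star)$ for $p\in\DD$, which gives ``$\le$''. Equality holds for the function equal to $u$ on $\{f>\lambda\}$, to $l$ on $\{f<\lambda\}$, and to a convex combination of the two on $\{f=\lambda\}$, where $\lambda$ and the combination are chosen to give mass one. The three claims follow by inserting Theorems~\ref{thm:cover}, \ref{thm:upper} and \ref{thm:lower} into \eqref{eq:dual}.
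\end{proof}

When the band covers $p^\star$, a minimizer $\hat x$ of \eqref{eq:dro} satisfies $v^\star\le v(\hat x)\le v_\DD^\star\le v^\star+\int(u-l)$. Part (a) therefore also bounds its excess out-of-sample cost. Parts (b) and (c) give an exact limit for the optimal value.

\begin{corollary}
Suppose that $p^\star$ is regular, $\X$ is a compact metric space, and $f$ is continuous in $x$. In the high-confidence regime, Algorithm~\ref{alg} gives
\[
\frac{v_\DD^\star-v^\star}{\rho}\longrightarrow K_m\min\{\Gamma(x):\ v(x)=v^\star\}\quad\text{in probability},
\]
and no sequence of valid bands has a smaller limit.
\end{corollary}

\begin{proof}
Both $v$ and $\Gamma$ are continuous by dominated convergence. As $\rho\to0$, minimizers of $v+\rho K_m\Gamma$ accumulate only at minimizers of $v$. Hence $\min(v+\rho K_m\Gamma)=v^\star+\rho K_m\min_{v=v^\star}\Gamma+o(\rho)$. Now apply Theorem~\ref{thm:main}(b) and (c).
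\end{proof}

\section{Block-Unimodal Ambiguity Sets}\label{sec:bands}

We first construct the kernels and the band. We then show that the band cannot be improved, and finally treat an unknown mode.

\subsection{One-sided kernels}

Let $\mathcal A$ be the set of pairs $(a,b)$ of smooth functions on $\RR$ such that $a$ vanishes near $-\infty$, the functions $a^{(m)}$ and $b$ have compact support, and
\begin{equation}\label{eq:feas}
|a^{(m)}(s)|\le e^{-s}+b^{(m)}(s)\qquad\text{for all }s .
\end{equation}
Define
\begin{equation}\label{eq:kappa}
S=\int a^{(m)}\,ds,\qquad E=\int(a^2+b^2)e^{-s}\,ds,\qquad \kappa_m=\sup_{\mathcal A\setminus\{0\}}\frac{S}{E^{1/3}} .
\end{equation}
Let $\mathcal B$ be the set of pairs $(\varphi,\psi)$ of smooth functions that vanish near $-\infty$ and satisfy the following: $\varphi=1$ near $+\infty$, $|\varphi|\le\psi$, and $\psi^{(m)}$ has compact support and positive integral. One such pair is $\varphi=\zeta$, $\psi(s)=(1+s^{m-1})\zeta(s)$. Define
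\[
B=\int\psi e^{-s}\,ds,\qquad V=\int\big((\varphi^{(m)})^2+(\psi^{(m)})^2\big)e^{s}\,ds .
\]
Pairs in $\mathcal A$ will generate perturbations with height proportional to $S$ and squared norm proportional to $E$. Pairs in $\mathcal B$ will generate kernels with bias proportional to $B$ and variance proportional to $V$. There is no gap between the two.

\begin{lemma}\label{lem:dual}
We have $0<\kappa_m=\inf_{\mathcal B}3(BV/4)^{1/3}<\infty$. Moreover, $(2\kappa_m/3)^{3/2}$ is the value of the convex program $\sup_{\mathcal A}(S-E/2)$.
\end{lemma}

\begin{lemma}\label{lem:kernel}
Fix $(\varphi,\psi)\in\mathcal B$. There is $L_0\ge1$ such that, for $L\ge L_0$, there are functions $k_L^\pm$ supported in $[-1,1]^m$ with $|k_L^\pm|\le Ce^L$ and
\[
\Psi_L^\pm(y):=\pm\big(\Phi_L^\pm(y)-\I\{y\ge0\}\big)\ge0\quad\text{for all }y\in\RR^m,\qquad\text{where }\ \Phi^\pm_L(y):=\int_{y'\le y}k_L^\pm(y')\,dy' .
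\]
As $L\to\infty$, in the sense of weak convergence of finite measures,
\begin{equation}\label{eq:weak}
\frac{\Psi_L^\pm(y)\,e^{-\sum_iy_i}\,dy}{e^{-L}\Lambda(L)}\to B\,\delta_0,\qquad\qquad
\frac{k_L^\pm(y)^2\,dy}{e^{L}\Lambda(L)}\to2^{-m}V\,\delta_0 .
\end{equation}
\end{lemma}

\begin{proof}[Proofs]
See the Appendix, where $k_L^\pm$ is given explicitly.
\end{proof}

For $\pi(\xi)>0$, let $k^\pm_{L,\xi}(z)=k_L^\pm(\log(z/\xi))/\pi(z)$ if $z$ lies in the open orthant of $\xi$, and $k^\pm_{L,\xi}(z)=0$ otherwise. By \eqref{eq:rep} and Fubini's theorem,
\begin{equation}\label{eq:bias}
\int k_{L,\xi}^\pm\,p^\star=\int\Phi_L^\pm\Big(\log\frac z\xi\Big)\nu(dz)=p^\star(\xi)\pm\beta_L^\pm(\xi),\qquad
\beta_L^\pm(\xi):=\int\Psi_L^\pm\Big(\log\frac z\xi\Big)\nu(dz)\ge0,
\end{equation}
where the integrals are over that orthant. The sign of the bias is thus known for every $p^\star\in\UU$.

\subsection{Hyperbolic-cross confidence bands}

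Fix a sequence $(\varphi_j,\psi_j)$ in $\mathcal B$ that approaches the infimum in Lemma~\ref{lem:dual}, and let $L_0(j)$ be the corresponding thresholds. Put
\begin{align*}
\mathcal G&=\big\{\pm e^{-i/N}:\ i=0,1,\dots,\lceil N\log N\rceil\big\}^m,\qquad \ell=\log\big(8\,\#\mathcal G\,(\log N)^3/\alpha\big),\\
\mathcal I&=\big\{(j,L):\ 1\le j\le\log N,\ \ L\in(\log N)^{-1}\mathbb Z\cap[L_0(j),\log N]\big\}.
\end{align*}

\begin{algorithm}[h]
\caption{Hyperbolic-cross confidence band $(l(\xi),u(\xi))$ at $\xi\in\Xi$}\label{alg}
\begin{algorithmic}[1]
\Require The sample, the bound $U$, the significance level $\alpha$, and a point $\xi\in\Xi$.
\State If $\min_i|\xi_i|<1/N$ or $\mathcal I=\emptyset$, return $(0,U)$.
\State Round $\xi$ coordinatewise toward the origin to $\xi^+\in\mathcal G$, and away from it to $\xi^-\in\mathcal G$.
\State For each $(j,L)\in\mathcal I$, form $k_L^\pm$ from $(\varphi_j,\psi_j)$. Compute the sample mean $\bar k^\pm$ and the unbiased sample variance $\hat s_\pm^2$ of $k^\pm_{L,\xi^\pm}$, and set
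\[
r^\pm=\sqrt{\frac{2\hat s_\pm^2\,\ell}{N}}+\frac{14\,e^m\|k_L^\pm\|_\infty\,\ell}{3(N-1)\,\pi(\xi^\pm)} .
\]
\Ensure $l(\xi)=\max_{\mathcal I}(\bar k^--r^-)$ and $u(\xi)=\min_{\mathcal I}(\bar k^++r^+)$, each clipped to $[0,U]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cover}
The band of Algorithm~\ref{alg} is valid.
\end{theorem}

\begin{proof}
We use the empirical Bernstein inequality \cite[Theorem 4]{MP}. For $N$ i.i.d.\ variables in an interval of length $b$, with probability at least $1-2e^{-\ell}$, the expectation exceeds the sample mean by at most $\sqrt{2\hat s^2\ell/N}+7b\ell/(3(N-1))$. Apply it to $\pm k^\pm_{L,\xi}$ for all $\xi\in\mathcal G$ and $(j,L)\in\mathcal I$. These functions are bounded in absolute value by $e^m\|k_L^\pm\|_\infty/\pi(\xi)$, and there are at most $4\,\#\mathcal G(\log N)^3$ of them. All the inequalities therefore hold together with probability at least $1-\alpha$. Coverage then follows from \eqref{eq:bias} and $p^\star(\xi^-)\le p^\star(\xi)\le p^\star(\xi^+)$.
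\end{proof}

\begin{theorem}\label{thm:upper}
For $n\ge2$ and every $p^\star\in\UU$, the band of Algorithm~\ref{alg} satisfies
\[
\Ep\int\big[(u-p^\star)_++(p^\star-l)_+\big]\le C\rho,
\]
where $C$ depends only on $m$ and $U$. Moreover, for every $p^\star\in\UU$,
\[
\Ep\int\big[(u-p^\star-c_+\rho w)_++(p^\star-l-c_+\rho w)_+\big]=o(\rho).
\]
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

The sequence $(\varphi_j,\psi_j)$ is needed only for the exact constant. With a single pair from $\mathcal B$, both theorems hold with $3(BV/4)^{1/3}$ in place of $\kappa_m$.

\subsection{Lower bounds for all confidence bands}

A bump on a box of volume $e^{-L}$ with bounded mixed derivative has height of order $e^{-L}$. There are about $\Lambda(L)$ essentially different shapes of such a box. The next lemma shows that the heights of bumps of all these shapes can be added while the mixed derivative stays bounded.

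\begin{lemma}\label{lem:bump}
Fix $(a,b)\in\mathcal A$. There are smooth functions $h_L$ supported in $[-1,1]^m$ with $\int h_L=0$ such that, as $L\to\infty$,
\begin{gather*}
-1-o(1)\le(-1)^m\partial h_L\le C,\qquad |h_L|\le Ce^{-L}\Lambda(L),\\
h_L(0)=(S+o(1))\,e^{-L}\Lambda(L),\qquad \int h_L^2=(2^mE+o(1))\,e^{-3L}\Lambda(L).
\end{gather*}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $p^\star\in\UU$ be regular and let $\delta>0$. For every sequence of valid bands, with probability at least $1-2\alpha-o(1)$, the band covers $p^\star$ and
\[
\int\big[\big(c_-\rho w-(u-p^\star)\big)_++\big(c_-\rho w-(p^\star-l)\big)_+\big]\le\delta\rho .
\]
\end{theorem}

\begin{proof}[Proofs]
See the Appendix.
\end{proof}

Theorem~\ref{thm:lower} holds at the given density, so it applies even to a valid band designed with $p^\star$ in mind. Lemmas~\ref{lem:kernel} and~\ref{lem:bump} also determine the pointwise minimax rate, for which \cite{PW} gave a lower bound of order $N^{-1/3}$.

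\begin{corollary}
Let $\xi$ be an interior point of $\Xi$ with $\pi(\xi)>0$. Let $\UU_G$ consist of the members of $\UU$ with $\nu(dz)\le G\,dz$. Suppose that one of them has $g$ continuous at $\xi$ with $0<g(\xi)<G$. Then the minimax mean absolute error for estimating $p^\star(\xi)$ over $\UU_G$ has exact order $N^{-1/3}(\log N)^{2(m-1)/3}$.
\end{corollary}

\begin{proof}
Let $e^{3L}=N(\log N)^{m-1}$. By \eqref{eq:weak} and \eqref{eq:bias}, the sample mean of $k^+_{L,\xi}$ has bias $O(e^{-L}\Lambda(L))$ and variance $O(e^L\Lambda(L)/N)$, uniformly on $\UU_G$. This gives the upper bound.

For the lower bound, assume $\xi>0$ by reflection, and let $p$ be the member in the hypothesis. Put $h(z)=\epsilon h_L((z-\xi)/r)$, using a pair with $S>0$. Adding $h$ to $p$ adds $(-1)^m\partial h\,dz$ to $\nu$, so $p+h\in\UU_G$ if first $r$ and then $\epsilon$ are fixed small enough. The quantity $N\int h^2/p$ is bounded and $h(\xi)$ has order $e^{-L}\Lambda(L)$. Le Cam's two-point bound completes the proof.
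\end{proof}

\subsection{Confidence bands with an unknown mode}

Taking $\lambda=1$ in \eqref{eq:dual} shows that $v_\DD(x)-v(x)\le\int(p^\star-l)$. An accurate lower function is therefore enough for the rate, and one can be built without knowing the mode.

\begin{theorem}\label{thm:mode}
For $n\ge2$, there is a function $l$, computed from the sample, $\alpha$ and $U$, with the following property. Suppose that A1 and A3 hold, and that A2 holds for $\xi-\mu$ with an unknown $\mu\in\Xi$. Let $\DD=\{p:\ l\le p\le U,\ \int_\Xi p=1\}$. With probability at least $1-\alpha$, we have $l\le p^\star$ almost everywhere and
\[
0\le v_\DD(x)-v(x)\le C\rho\qquad\text{for all $f$ and $x$},
\]
where $C$ depends only on $m$ and $U$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\section{A Numerical Method for the Robust Problem}\label{sec:num}

The stochastic subgradient method of \cite{CLX} needs the band only at sampled points, so the grid $\mathcal G$ is never stored. One call to Algorithm~\ref{alg} takes $O(N\log^3N)$ kernel evaluations, and each kernel is a closed expression in the derivatives of $\zeta$, $\varphi_j$ and $\psi_j$.

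Suppose that $\X$ is a compact convex subset of a Euclidean space and that $f(\cdot,\xi)$ is convex with uniformly bounded subgradients. When the band covers $p^\star$, formula \eqref{eq:dual} turns \eqref{eq:dro} into
\[
\min_{x\in\X,\ \lambda\in[0,1]}\ \lambda+\int_\Xi\big[l\,(f-\lambda)+(u-l)(f-\lambda)_+\big]\,d\xi .
\]
This problem is convex. Since $0\le l\le u\le U$, a uniform point of $\Xi$ gives an unbiased subgradient whose norm is bounded independently of $N$. Projected stochastic subgradient descent with averaging then has expected error $O(T^{-1/2})$ after $T$ steps \cite{NJLS}. Reaching the statistical accuracy $\rho$ takes $O(\rho^{-2})$ steps and $O(N^{5/3}\log^3N)$ kernel evaluations. The exponent of $N$ again does not depend on $m$.

\section{Conclusions}

Under block unimodality, DRO with a shape-restricted band keeps its univariate exponent in every dimension. Each additional coordinate costs exactly a factor $(\log N)^{2/3}$ in the rate. In the high-confidence regime, the least conservative band adds $K_m\rho\,\Gamma(x)$ to the expected cost.

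Three limitations remain. At fixed $\alpha$, our upper and lower constants differ by the factor $6m^{2/3}$. The coordinate axes are assumed known, so correlated normal vectors are not covered. Finally, the finite-sample constants grow with $m$, and we have not tested the band numerically.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:dual}}

Taking $b=0$ and a small nonnegative bump for $a^{(m)}$ shows that $\kappa_m>0$.

\emph{Weak duality.} Write $S=\int(1-\varphi)a^{(m)}+\int\varphi a^{(m)}$. By \eqref{eq:feas}, the second term is at most $\int\psi(e^{-s}+b^{(m)})$. Integration by parts gives
\[
S\le B+(-1)^m\int\big(\psi^{(m)}b-\varphi^{(m)}a\big)\le B+\sqrt{VE}.
\]
Translating $(\varphi,\psi)$ by $\tau$ turns $(B,V)$ into $(e^{-\tau}B,e^\tau V)$. Minimizing over $\tau$ yields $S\le3(BVE/4)^{1/3}$. Hence $\kappa_m\le3(BV/4)^{1/3}$.

\emph{Reduction.} The map $(a,b)\mapsto e^{-\tau}(a,b)(\cdot-\tau)$ preserves $\mathcal A$ and turns $(S,E)$ into $(e^{-\tau}S,e^{-3\tau}E)$. Maximizing over $\tau$ gives
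\[
\gamma:=\sup_{\mathcal A}(S-E/2)=(2\kappa_m/3)^{3/2}.
\]
Since $\sqrt{2BV}\le B+V/2$, it remains to show that $\inf_{\mathcal B}(B+V/2)\le\gamma$.

\emph{Multipliers.} Let $\mathcal A_0$ be the vector space defined like $\mathcal A$ but without \eqref{eq:feas}. Let $\mathcal Z$ be the span of $e^{-s}$ and $C_c^\infty(\RR)$. For $z=(z_+,z_-)\in\mathcal Z^2$, put
\[
W(z)=\sup\big\{S-E/2:\ (a,b)\in\mathcal A_0,\ \pm a^{(m)}-b^{(m)}\le z_\pm\big\}.
\]
This function is concave and nondecreasing, and it equals $\gamma$ at $z^0=(e^{-s},e^{-s})$. On every line through $z^0$, the points near $z^0$ are nonnegative and so have $W\ge0$. By the Hahn--Banach theorem, there is a linear functional $\mathcal T$ on $\mathcal Z^2$ with $W(z)\le\gamma+\mathcal T(z-z^0)$.

Monotonicity of $W$ makes $\mathcal T$ positive. Its restriction to $C_c^\infty\times C_c^\infty$ is thus given by nonnegative Radon measures $\mu_\pm$, and $\int e^{-s}d(\mu_++\mu_-)\le\gamma_0:=\mathcal T(z^0)$. Set $\varphi=\mu_+-\mu_-$ and $\psi=\mu_++\mu_-$. Choosing $z_\pm=\pm a^{(m)}-b^{(m)}$ gives
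\[
\int a^{(m)}\,(ds-d\varphi)+\int b^{(m)}\,d\psi\le\gamma-\gamma_0+E/2\qquad\text{on }\mathcal A_0 .
\]
The left side is linear in $(a,b)$, so it is at most $\sqrt{2(\gamma-\gamma_0)E}$. By the Riesz theorem, it equals $\int(aq_1+bq_2)\,ds$ for functions with $\int(q_1^2+q_2^2)e^s\,ds\le2(\gamma-\gamma_0)$.

Let $Iq(s)=\int_s^\infty q$. By Young's inequality, $I$ is bounded on $L^2(e^sds)$. By the Cauchy--Schwarz inequality, $Iq(s)\to0$ as $s\to+\infty$ for $q$ in that space. We have $\int aq_1=\int a^{(m)}I^mq_1$ and $\int bq_2=\int b^{(m)}I^mq_2$. Since $a^{(m)}$ and $b$ are arbitrary test functions, $\varphi$ and $\psi$ are the functions
\[
\varphi=1-I^mq_1,\qquad \psi=P+I^mq_2,
\]
where $P$ is a polynomial of degree less than $m$. They satisfy $|\varphi|\le\psi$ and $B+V/2\le\gamma$.

\emph{Regularization.} Four modifications bring this pair into $\mathcal B$. Each increases $B+V/2$ by an arbitrarily small amount.
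\begin{enumerate}
\item Multiply $I^mq_1$ and $I^mq_2$ by $\zeta(R-s)$ with $R\to\infty$. Their derivatives of order at most $m$ lie in $L^2(e^sds)$, so $V$ changes by $o(1)$. The functions change only on $[R-1,\infty)$, and uniformly by $o(1)$. Adding $o(1)\zeta$ to $\psi$ therefore restores $|\varphi|\le\psi$.
\item Multiply $\varphi$ and $\psi$ by $\zeta(s+R')$ with $R'\to\infty$. This does not increase $B$. It changes $V$ by $o(1)$, because the derivatives of order at most $m$ lie in $L^2((-\infty,0),e^sds)$.
\item Convolve both functions with a narrow nonnegative mollifier of mass one.
\item Add a small positive multiple of $s^{m-1}\zeta(s)$ to $\psi$. Before this step $\int\psi^{(m)}\ge0$, since near $+\infty$ the function $\psi$ is a nonnegative polynomial of degree less than $m$. After it, the integral is positive. \qed
\end{enumerate}

\subsection*{Proof of Lemma~\ref{lem:kernel}}

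\emph{Construction.} For $y$ off the coordinate hyperplanes, let $\sigma_i=\operatorname{sign}y_i$ and $t_i=-\log|y_i|$. Then
\[
\I\{y_i\ge0\}=\theta(y_i)+\tfrac12\sigma_i\zeta(t_i),
\]
where $\theta$ is a smooth function with values in $[0,1]$. It equals $0$ on $(-\infty,-1]$, $1/2$ on $[-1/e,1/e]$, and $1$ on $[1,\infty)$. For $J\subseteq[m]$, write
\[
\sigma_J=\prod_{i\in J}\sigma_i,\qquad\zeta_J=\prod_{i\in J}\zeta(t_i),\qquad T_J=\sum_{i\in J}t_i,\qquad\theta^J=\prod_{i\notin J}\theta(y_i),
\]
and abbreviate $\sigma=\sigma_{[m]}$ and $T=T_{[m]}$. Expanding the product gives $\I\{y\ge0\}=\sum_J2^{-|J|}\theta^J\sigma_J\zeta_J$. We define
\begin{equation}\label{eq:Phi}
\Phi_L^\pm=\sum_J2^{-|J|}\theta^J\big[\sigma_J(\zeta_J-G_J)\pm F_J\big],\qquad\text{so that}\qquad
\Psi_L^\pm=\sum_J2^{-|J|}\theta^J\,(F_J\mp\sigma_JG_J).
\end{equation}
Here $G_\emptyset=F_\emptyset=0$, and $G_J=F_J=\zeta_J\,\zeta(T_J-L)$ for $\emptyset\ne J\ne[m]$.

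For $J=[m]$, choose $R\ge1$ so that $\varphi'$ and $\psi^{(m)}$ are supported in $[-R,R]$. With constants $D_1\geq1$ and $M$ fixed below, put
\begin{gather*}
G_{[m]}=\zeta_{[m]}\,\varphi(T-L),\qquad F_{[m]}=F_0+F_1,\\
F_0(t)=\int_{1\le t'\le t}\psi^{(m)}(T'-L)\,dt',\qquad
F_1(t)=M\Big(\zeta_{[m]}-\prod_i\zeta(t_i-D_1)\Big)\zeta(T-L+R+1),
\end{gather*}
where $T'=\sum_it_i'$. Note that $F_1\ge0$. Throughout, $L$ is large compared with all these constants.

\emph{Positivity.} We show that $F_{[m]}\ge|G_{[m]}|$. The function $F_0$ vanishes unless $t>1$ and $T\ge L-R$. For $t>1$, let $W_t$ be the density of the image of Lebesgue measure on the box $[1,t]$ under $t'\mapsto T'$. Then
\begin{equation}\label{eq:F0}
F_0(t)=\int\psi^{(m)}(s)W_t(L+s)\,ds,\qquad W_t(L+s)\le\Lambda\big((T-L-s)_+\big).
\end{equation}
By Brunn's theorem on parallel sections of a convex body, $W_t^{1/(m-1)}$ is concave on $[m,T]$. If $T\ge L+D$ and $L\ge m+D$, with $D\ge R$, it follows that $W_t(L+s)/W_t(L)$ lies between $(1-R/D)^{m-1}$ and $(1+R/D)^{m-1}$ for $|s|\le R$.

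Let $\iota=\int\psi^{(m)}>0$. Fix $D\ge R$ so large that $\iota\Lambda(D)\ge2$ and
\begin{equation}\label{eq:deep}
F_0(t)\ge\tfrac\iota2W_t(L)\ge0\qquad\text{whenever }t>1,\ T\ge L+D .
\end{equation}
By \eqref{eq:F0}, there is a constant $M_0$ with $|F_0|\le M_0$ for $T\le L+D$. Set $D_1=D+R+1$ and $M=M_0+\|\varphi\|_\infty$. If $T<L-R$, then $F_0=G_{[m]}=0$ and there is nothing to prove. Otherwise there are three cases.
\begin{itemize}
\item Some $t_i<D_1$. Then $F_1=M\zeta_{[m]}$, while $F_0\ge-M_0\zeta_{[m]}$ and $|G_{[m]}|\le\|\varphi\|_\infty\zeta_{[m]}$.
\item $t\ge D_1$ and $T\le L+D$. The conditions $t'\le t$ and $T'\ge L-R$ already force $t'\ge1$. Equality then holds in \eqref{eq:F0} for $s\ge-R$, and Taylor's formula gives $F_0=\psi(T-L)\ge|\varphi(T-L)|$.
\item $t\ge D_1$ and $T>L+D$. Choose $t''$ with $D_1\le t''\le t$ and coordinate sum $L+D$. Then $W_t(L)\ge W_{t''}(L)=\Lambda(D)$, and \eqref{eq:deep} gives $F_0\ge1=G_{[m]}$.
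\end{itemize}
Thus $\Psi_L^\pm\ge0$ off the coordinate hyperplanes.

\emph{The kernels.} For $J\neq\emptyset$, the bracket in \eqref{eq:Phi} vanishes outside $[-1,1]^J$. When $i\in J$ and $t_i>L+R+1$, we have $\zeta_J=G_J$, and $F_J$ does not depend on $t_i$. Hence, apart from the term $F_0$, each bracket extends to a smooth compactly supported function on $\RR^J$.

The term $F_0$ is the integral over $\{y'\le y\}$ of the bounded function
\[
(-1)^m\Big(\prod_iy_i\Big)^{-1}\I\{t\ge1\}\,\psi^{(m)}(T-L).
\]
To check this, use the oddness of this function in each variable to reduce the domain to $\{y':\,y_i'\le-|y_i|\text{ for all }i\}$, and change variables. Therefore $\Phi_L^\pm$ is the integral of $k_L^\pm:=\partial\Phi_L^\pm$, which is supported in $[-1,1]^m$. In particular $\Phi_L^\pm$ is continuous, and $\Psi_L^\pm\ge0$ extends to the hyperplanes.

\emph{The second limit in \eqref{eq:weak}.} The mixed derivative in $(y_i)_{i\in J}$ equals $(-1)^{|J|}\sigma_Je^{T_J}$ times the mixed derivative in $(t_i)_{i\in J}$. Also $dy_J=e^{-T_J}dt_J$ on each orthant. The terms $\sigma_J\zeta_J$ contribute $O(1)$ to $k_L^\pm$. The mixed $t$-derivatives of $F_J$ and $G_J$ are bounded and supported in the slab
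\[
\{t_J\ge0:\ |T_J-L|\le R+1\},
\]
which has volume $O(L^{|J|-1})$. Indeed, a term in which no derivative falls on the function of $T_J-L$ is supported in $[0,D_1+1]^J$, where that function vanishes. This proves $|k_L^\pm|\le Ce^L$.

Fix $H\ge D_1+1$, and call $\{t>H\}$ the \emph{core}. Up to a null set it is the cube $\{\max_i|y_i|<e^{-H}\}$. For $J=[m]$, the part of the slab outside the core has volume $O(L^{m-2})$. The slabs with $J\ne[m]$ also have volume $O(L^{m-2})$. So the integral of $(k_L^\pm)^2$ outside the core is $O(e^LL^{m-2})$. On the core,
\[
k_L^\pm=(-2)^{-m}\sigma e^T\big(\pm\psi^{(m)}-\sigma\varphi^{(m)}\big)(T-L).
\]
When the square is summed over the $2^m$ orthants, the cross term cancels. The integral over the core is therefore $(2^{-m}V+o(1))e^L\Lambda(L)$. Since $H$ is arbitrary, the limit follows.

\emph{The first limit in \eqref{eq:weak}.} The function $\theta(s)e^{-s}$ is integrable. So a term of $\Psi_L^\pm$ with $J\ne[m]$ has weighted integral at most
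\[
C\int_{t_J\ge0,\ T_J\ge L}e^{-T_J}dt_J=O(e^{-L}L^{m-2}).
\]
By \eqref{eq:F0}, the functions $|F_0|$, $F_1$ and $|G_{[m]}|$ are at most $C(T-L+R+2)_+^{m-1}\I\{t\ge0\}$. Their integrals outside the core are therefore also $O(e^{-L}L^{m-2})$, and $F_1$ vanishes on the core. Finally, $\int\sigma G_{[m]}\,dy=0$, and
\[
2^{-m}\int F_0\,dy=\int F_0e^{-T}dt=\int_{t'\ge1}\psi^{(m)}(T'-L)e^{-T'}dt'=(B+o(1))e^{-L}\Lambda(L),
\]
because $\int\psi^{(m)}e^{-s}ds=B$. The weight $e^{-\sum_iy_i}$ tends to $1$ at the origin and $H$ is arbitrary, so the limit follows. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

We treat $u$; the argument for $l$ is the same. Put
\begin{equation}\label{eq:Ln}
\Lambda_n=\Lambda(\tfrac13\log n),\qquad L_n=\tfrac13\log(n\Lambda_n),\qquad \tilde\rho=e^{-L_n}\Lambda_n=\sqrt{e^{L_n}\Lambda_n/n}=n^{-1/3}\Lambda_n^{2/3}.
\end{equation}
Then $K_m\rho=2^{(1-m)/3}\kappa_m\tilde\rho$. We have $\ell=\log(1/\alpha)+(m+o(1))\log N$. Hence $\ell/N\le(\omega+o(1))/n$, where $\omega=(c_+/K_m)^3$. The set $\{\min_i|\xi_i|<1/N\}$ contributes $O(1/N)=o(\rho)$ to both integrals, and we ignore it.

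Fix $j$ and $\tau\in\RR$. For large $n$ there is $(j,L)\in\mathcal I$ with $L=L_n+\tau+o(1)$, and then $\Lambda(L)\sim\Lambda_n$. Let
\[
Q(\xi)=\int(k^+_{L,\xi^+})^2p^\star=\int k_L^+(y)^2\,\frac{p^\star(\xi^+e^y)}{\pi(\xi^+e^y)}\,dy\le\frac{Ce^L\Lambda(L)}{\pi(\xi)} .
\]

\emph{Random errors.} We use three estimates.
\begin{itemize}
\item The function $\Phi_L^+$ is $Ce^L$-Lipschitz. So \eqref{eq:bias} gives $\Ep\bar k^+\le p^\star(\xi)+\beta_L^+(\xi)+Ce^L/N$.
\item We have $\Ep|\bar k^+-\Ep\bar k^+|\le\sqrt{Q/N}$.
\item Let $\hat Q$ be the empirical version of $Q$. Then $\hat s_+^2/N\le\hat Q/(N-1)$. Since $\operatorname{Var}\hat Q\le\|k^+_{L,\xi^+}\|_\infty^2Q/N$, we have $\Ep(\hat Q^{1/2}-Q^{1/2})_+\le Ce^L/(\pi(\xi)\sqrt N)$.
\end{itemize}
Combine these with $u-p^\star\le U$ and the inequality $\min(U,s)\le\sqrt{Us}$. We obtain $u-p^\star\le\beta_L^++\sqrt{2\ell Q/(N-1)}+\Delta$, where $\Delta\ge0$ and
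\[
\Ep\Delta\le\sqrt{Q/N}+C\sqrt{e^L\ell/(N\pi)} .
\]
The function $\pi^{-1/2}$ is integrable on $\Xi$, and $\ell$ and $\Lambda_n$ tend to infinity. Hence $\int\Ep\Delta=o(\tilde\rho)$, uniformly on $\UU$.

\emph{The variance term.} For large $n$, we have $\sqrt{2\ell Q/(N-1)}\le Ce^{\tau/2}\pi^{-1/2}\tilde\rho$. By \eqref{eq:rep}, $p^\star$ is continuous off countably many hyperplanes. So \eqref{eq:weak} gives, almost everywhere,
\[
\limsup\ \tilde\rho^{-1}\sqrt{2\ell Q/(N-1)}\le\big(2^{1-m}\omega Ve^\tau p^\star/\pi\big)^{1/2}.
\]

\emph{The bias term.} With $y=\log(z/\xi)$, we have
\[
\pi(\xi)\beta_L^+(\xi)=\int\Psi_L^+(y)\,e^{-\sum_iy_i}\,\pi(z)\,\nu(dz).
\]
In logarithmic coordinates on each orthant, $\pi\beta_L^+/\tilde\rho$ is thus the convolution of the law of $Z$ with an approximate identity of mass $Be^{-\tau}+o(1)$. It follows that $\int\beta_L^+\le(Be^{-\tau}+o(1))\tilde\rho$, uniformly on $\UU$.

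It also follows that $\beta_L^+/\tilde\rho\to Be^{-\tau}\pi g$ in measure. Indeed, the contribution of the absolutely continuous part converges in $L^1$. The singular part is carried, up to arbitrarily small mass, by a compact null set. The contribution of that set tends to zero in $L^1$ outside any neighborhood of it.

\emph{Conclusion.} Taking $j=1$ and $\tau=0$ proves the first claim for large $n$. For bounded $n\geq2$ it follows from $u\le U$.

For the second claim, let $e_N=\tilde\rho^{-1}\Ep(u-p^\star-c_+\rho w)_+$. By Lemma~\ref{lem:dual},
\[
\inf_{j}\ \inf_{\tau\in\mathbb Q}\Big[Be^{-\tau}\pi g+\big(2^{1-m}\omega Ve^\tau p^\star/\pi\big)^{1/2}\Big]
=\kappa_m\big(2^{1-m}\omega p^\star g\big)^{1/3}=\frac{c_+\rho w}{\tilde\rho}.
\]
Applying the preceding bounds to larger and larger finite sets of pairs $(j,\tau)$ shows that $e_N\to0$ in measure. For $\delta>0$, the set $A_N=\{e_N>\delta\}$ therefore has $|A_N|\to0$. The same bounds with $j=1$ give $\limsup\int_{A_N}e_N\le Be^{-\tau}$ for every $\tau$. Hence $\limsup\int e_N\le2^m\delta$, and $\delta$ is arbitrary. \qed

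\subsection*{Proof of Lemma~\ref{lem:bump}}

We use $t$, $T$ and $\sigma$ as in the proof of Lemma~\ref{lem:kernel}. Let $a^{(m)}$ and $b$ be supported in $[-R,R]$. Put $\chi(t)=\prod_i\zeta(t_i/\sqrt L)$ and
\[
A(t)=\int_{t'\le t}\chi(t')a^{(m)}(T'-L)\,dt',\qquad h=e^{-L}\big[A(t)+\sigma\chi(t)b(T-L)\big].
\]
Both terms vanish unless $t\ge0$. For $t_i>L+R$, the first is independent of $t_i$ and the second vanishes. So $h$ extends to a smooth function of $y$ supported in $[-1,1]^m$. Derivatives of $\chi$ are $O(L^{-1/2})$, and hence, with $s=T-L$,
\[
(-1)^m\partial h=e^{s}\Big[\chi(t)\big(\sigma a^{(m)}(s)+b^{(m)}(s)\big)+O(L^{-1/2})\,\I\{|s|\le R\}\Big].
\]
This is bounded, and it is at least $-1-o(1)$ by \eqref{eq:feas}. Moreover, $e^Lh(0)=\int\chi(t')a^{(m)}(T'-L)\,dt'=(S+o(1))\Lambda(L)$, and $|h|\le Ce^{-L}\Lambda(L)$.

Summing over orthants gives $\int h^2=2^me^{-2L}\int(A^2+\chi^2b^2)e^{-T}dt$. Fix $s$. The slice $\{t\ge0,\ T=L+s\}$ has weight $\Lambda(L+s)\le(1+|s|)^{m-1}\Lambda(L)$. On a fraction $1-o(1)$ of it, all $t_i$ exceed $\sqrt L+|s|+R$, and there $\chi=1$ and $A=a(s)$. Everywhere, $|A|\le C(s+R)_+^{m-1}$. Dominated convergence in $s$ gives the stated value of $\int h^2$.

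The same bounds give $\int|h|=O(e^{-2L}\Lambda(L))$. To obtain $h_L$, subtract from $h$ the multiple $\int h$ of a fixed smooth density on $[-1,1]^m$. This affects none of the estimates. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

Write $p=p^\star$ and fix $\eta\in(0,1/3)$. Choose a compact set $\mathcal C\subseteq\{g>0,\ \pi>0\}$ in the interior of $\Xi$ that consists of continuity points of $p$ and $g$ and satisfies $\int_{\Xi\setminus\mathcal C}w\le\eta$. By \eqref{eq:rep}, $p>0$ on $\mathcal C$. By compactness, $p$ and $g$ are bounded above and away from zero on $\mathcal C$. Also, $p(z)/p(\xi)$ and $g(z)/g(\xi)$ tend to $1$ as $z-\xi\to0$, uniformly in $\xi\in\mathcal C$.

Passing to subsequences, we may assume that one of two cases holds for all $N$. We set
\[
\begin{array}{llll}
\text{Case 1 }(\alpha\le1/N):&\gamma=0,&r=1/\log n,&\ell'=\log(1/\alpha);\\[3pt]
\text{Case 2 }(\alpha>1/N):&\gamma=1/(6m),&r=N^{-\gamma/m},&\ell'=(\gamma/5)\log N .
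\end{array}
\]

\emph{Alternatives.} Choose $(a,b)\in\mathcal A$ with $S/E^{1/3}\ge(1-\eta)\kappa_m$. The pair $(-a,b)$ also lies in $\mathcal A$. Let $h_L^\pm$ be the functions of Lemma~\ref{lem:bump} for $(\pm a,b)$. Let $\Lambda_*=(1-3\gamma)^{m-1}\Lambda_n$. For $\xi\in\mathcal C$, define $L=L(\xi)$ by
\[
(r^me^{-L})^3=\frac{2^{1-m}\,p(\xi)\,\ell'}{N\,g(\xi)^2\,E\,\Lambda_*}.
\]
Then $L\sim(\frac13-\gamma)\log n$, so $\Lambda(L)\sim\Lambda_*$. Here and below, all limits are uniform on $\mathcal C$. For $\xi$ in the positive orthant, put
\[
h_\xi^\pm(z)=(1-\eta)\,g(\xi)\,r^m\,h_L^\pm\big((z-\xi)/r\big).
\]
In the other orthants use the reflected construction.

Adding $h_\xi^\pm$ to $p$ adds $(-1)^m\partial h_\xi^\pm\,dz$ to $\nu$. This signed measure has total mass zero, and its density is at least $-g$ for large $N$. Also $\int h_\xi^\pm=0$. Hence $p+h_\xi^\pm\in\UU$, and the same holds for a sum of such perturbations with disjoint supports. Lemma~\ref{lem:bump} gives $\sup|h_\xi^\pm/p|\to0$ and
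\[
N\int\frac{(h_\xi^\pm)^2}{p}\sim2(1-\eta)^2\ell',\qquad
\pm h_\xi^\pm(\xi)\sim(1-\eta)\frac{S}{\kappa_mE^{1/3}}\,K_m\rho\,w(\xi)\left[\frac{(1-3\gamma)^{2m-2}\,\ell'}{\log(N/\alpha)}\right]^{1/3}.
\]
The bracket tends to $1$ in the high-confidence regime. It is at least $1/2$ in Case 1, and at least $1/(60em)>1/(216m)$ in Case 2. So, for large $N$,
\begin{equation}\label{eq:height}
\pm h_\xi^\pm(\xi)\ge(1-3\eta)\,c_-\rho\,w(\xi).
\end{equation}

Let $\Theta_\xi^\pm$ be the likelihood ratio of the sample under $p+h_\xi^\pm$ against $p$. Under $p$, its logarithm has mean $-(1+o(1))(1-\eta)^2\ell'$ and variance $O(\ell')$. Since $\ell'\to\infty$, Chebyshev's inequality gives
\begin{equation}\label{eq:LR}
\PP\big(\Theta_\xi^\pm<e^{-(1-\eta)\ell'}\big)\to0 .
\end{equation}

Consider the sets of excluded alternatives,
\[
\mathcal E^\pm=\{\xi\in\mathcal C:\ p(\xi)+h_\xi^\pm(\xi)\notin[l(\xi),u(\xi)]\}.
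\]
We claim that
\begin{equation}\label{eq:claim}
\PP\big(|\mathcal E^+|+|\mathcal E^-|>\epsilon\big)\le\alpha+o(1)\qquad\text{for every }\epsilon>0 .
\end{equation}
The claim implies the theorem. Indeed, when the band covers $p$, the integrand in the theorem is at most $2c_-\rho w$. On $\mathcal C\setminus(\mathcal E^+\cup\mathcal E^-)$ it is at most $6\eta c_-\rho w$, by \eqref{eq:height}. Since $w$ is integrable, it suffices to take $\eta$ and $\epsilon$ small.

\emph{Proof of \eqref{eq:claim} in Case 1.} Under $p+h_\xi^\pm$, the event $\{\xi\in\mathcal E^\pm\}$ has probability at most $\alpha$. By \eqref{eq:LR}, its probability under $p$ is at most $o(1)+e^{(1-\eta)\ell'}\alpha=o(1)+\alpha^\eta$. Hence $\Ep|\mathcal E^\pm|\to0$.

\emph{Proof of \eqref{eq:claim} in Case 2.} Cover $\Xi$ by $M=N^{\gamma+o(1)}$ grid cubes of side $r\log N$. The \emph{margin} consists of the points within distance $r$ of the boundary of a cube. It has measure $o(1)$.

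Let $\vartheta=N^{-3\gamma/4}$, and draw a random perturbation $h$ as follows. Activate each cube independently with probability $\vartheta$. In each active cube, draw a uniform point $\xi$ and a uniform sign, and add $h_\xi^\pm$ if $\xi$ lies in $\mathcal C$ and outside the margin. The supports are disjoint, so $p+h\in\UU$. For the same reason, the likelihood ratio factors over the cubes. The likelihood ratio of the mixture is therefore
\[
\Theta=\prod_{i\le M}\Theta_i,\qquad\Theta_i=1-\vartheta+\vartheta\bar\Theta_i,
\]
where $\bar\Theta_i$ averages the ratio over the point and sign in cube $i$, and $\Ep\bar\Theta_i=1$.

Let $h'$ be an independent copy of $h$. A cube contributes to $N\int hh'/p$ only if it is active in both draws. By the Cauchy--Schwarz inequality it then contributes at most $2\ell'$. Thus
\[
\Ep\Theta^2=\Ep_{h,h'}\Big(1+\int\frac{hh'}p\Big)^N\le\big(1+\vartheta^2e^{2\ell'}\big)^M\to1,
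\]
because $M\vartheta^2e^{2\ell'}=N^{-\gamma/10+o(1)}$. It follows that $\Ep|\Theta-1|\to0$.

Call a pair $(\xi,\pm)$ with $\xi\in\mathcal C$ \emph{bad} if $\xi$ is in the margin, or $\Theta_\xi^\pm<e^{-\ell'}$, or the cube of $\xi$ has $\Theta_i>2$. The last event has probability at most $\vartheta$ by Markov's inequality. Together with \eqref{eq:LR}, this shows that the bad pairs have expected total measure $o(1)$. Let $\Omega$ be the event that they have measure at most $\epsilon/2$ and that $|\mathcal E^+|+|\mathcal E^-|>\epsilon$.

Given the sample, the cubes are independent under the posterior. In cube $i$, the posterior density of the pair $(\xi,\pm)$ is $\vartheta\Theta_\xi^\pm/(2(r\log N)^m\Theta_i)$. On $\Omega$, the posterior probabilities that the individual cubes carry a pair with $\xi\in\mathcal E^\pm$ therefore sum to at least
\[
\frac{\epsilon\,\vartheta\,e^{-\ell'}}{8(r\log N)^m}=N^{\gamma/20+o(1)}\to\infty .
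\]
By independence, some cube carries such a pair with posterior probability $1-o(1)$. In that case the band fails to cover $p+h$. Validity, averaged over $h$, now gives
\[
\alpha\ge(1-o(1))\,\Ep[\Theta\,\I_\Omega]\ge\PP(\Omega)-o(1),
\]
which proves \eqref{eq:claim}. \qed

\subsection*{Proof of Theorem~\ref{thm:mode}}

Let $L=\max(L_n,1)$, with $L_n$ from \eqref{eq:Ln}. With $t_i=-\log y_i$, put
\[
\Phi(y)=1-\zeta\Big(\sum_it_i\zeta(t_i)-L\Big)\quad\text{for }y>0,\qquad\Phi(y)=0\quad\text{otherwise}.
\]
This function is smooth, and $0\le\Phi\le\I\{y>0\}$. It differs from $\I\{y>0\}$ only where $\sum_i(t_i)_+\ge L$. The kernel $k=\partial\Phi$ is supported where $y>0$, $t\ge0$ and $L\le T\le L+m+1$. The slab computations in the proof of Lemma~\ref{lem:kernel} give
\[
|k|\le Ce^L,\qquad\int k^2\le Ce^LL^{m-1},\qquad\int_{[-2,2]^m}\big(\I\{y>0\}-\Phi\big)\le Ce^{-L}L^{m-1}\le C\rho .
\]
For $\sigma\in\{\pm1\}^m$, let $p_\sigma(\xi)=\int k(\sigma(z-\xi))p^\star(z)\,dz$.

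By A2, $p^\star=\int\I_{R_z}\,\nu(dz)$ almost everywhere, where $R_z\subseteq\Xi$ is the box with opposite corners $\mu$ and $z$. By A3, $\nu$ has mass at most $2^mU$. The integral of $k(\sigma(\cdot-\xi))$ over $R_z$ is the alternating sum of $\Phi$ over the corners of the box $\sigma(R_z-\xi)$. For almost every $\xi$, the same sum with $\I\{y>0\}$ in place of $\Phi$ equals $\I_{R_z}(\xi)$. Hence $\int_\Xi|p_\sigma-p^\star|\le C\rho$ for every $\sigma$.

For $\sigma=\operatorname{sign}(\xi-\mu)$, every corner except the top one has a nonpositive coordinate, because $\mu\in R_z$. Only the top corner then contributes to either sum. Since $\Phi\le\I\{y>0\}$, we get $\min_\sigma p_\sigma\le p^\star$ almost everywhere.

Let $\hat p_\sigma(\xi)$ be the sample mean of $k(\sigma(\cdot-\xi'))$, where $\xi'$ is a nearest point to $\xi$ in $N^{-1}\mathbb Z^m\cap\Xi$. Each summand has variance at most $U\int k^2$, and $p_\sigma$ is $Ce^L$-Lipschitz. By Bernstein's inequality and a union bound, with probability at least $1-\alpha$,
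\[
\max_\sigma\sup_{\Xi}|\hat p_\sigma-p_\sigma|\le C\Big(\sqrt{e^LL^{m-1}/n}+e^L/n\Big)\le C_1\rho,
\]
where $C_1$ is computable from $m$ and $U$. Set $l=(\min_\sigma\hat p_\sigma-C_1\rho)_+$. On this event, $l\le p^\star$ almost everywhere, and
\[
\int(p^\star-l)\le\sum_\sigma\int_\Xi|p_\sigma-p^\star|+2^{m+1}C_1\rho\le C\rho .
\]
Taking $\lambda=1$ in \eqref{eq:dual} completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{BVP} A.~Bennouna and B.~P.~G. Van Parys. Learning and decision-making with data: optimal formulations and phase transitions. arXiv:2109.06911.

\bibitem{BD} G.~Biau and L.~Devroye. On the risk of estimates for block decreasing densities. \emph{J. Multivariate Anal.} 86, 2003.

\bibitem{Birge} L.~Birg\'e. Estimating a density under order restrictions: nonasymptotic minimax risk. \emph{Ann. Statist.} 15, 1987.

\bibitem{CLM} T.~T. Cai, M.~Low and Z.~Ma. Adaptive confidence bands for nonparametric regression functions. \emph{J. Amer. Statist. Assoc.} 109, 2014.

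\bibitem{CLX} X.~Chen, Q.~Lin and G.~Xu. Distributionally robust optimization with confidence bands for probability density functions. arXiv:1901.02169.

\bibitem{DMS} A.~Datta, S.~Mukherjee and B.~Sen. Optimal confidence bands for shape-restricted regression in multidimensions. arXiv:2401.12753.

\bibitem{DJ} S.~Dharmadhikari and K.~Joag-Dev. \emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.

\bibitem{Donoho} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 1994.

\bibitem{DGN} J.~C. Duchi, P.~W. Glynn and H.~Namkoong. Statistics of robust optimization: a generalized empirical likelihood approach. \emph{Math. Oper. Res.} 46, 2021.

\bibitem{Dumbgen} L.~D\"umbgen. Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9, 2003.

\bibitem{DTU} D.~D\~ung, V.~N. Temlyakov and T.~Ullrich. \emph{Hyperbolic Cross Approximation}. Birkh\"auser, 2018.

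\bibitem{Gao} F.~Gao. Bracketing entropy of high dimensional distributions. In \emph{High Dimensional Probability VI}. Birkh\"auser, 2013.

\bibitem{GCK} R.~Gao, X.~Chen and A.~J. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. \emph{Oper. Res.} 72, 2024.

\bibitem{HS} N.~W. Hengartner and P.~B. Stark. Finite-sample confidence envelopes for shape-restricted densities. \emph{Ann. Statist.} 23, 1995.

\bibitem{Ingster} Yu.~I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 1997.

\bibitem{KKG} A.~K.~H. Kim, G.~Kur and A.~Guntuboyina. Convergence rates for estimating multivariate scale mixtures of uniform densities. arXiv:2410.10251.

\bibitem{LLZ} H.~Lam, Z.~Liu and X.~Zhang. Orthounimodal distributionally robust optimization: representation, computation and multivariate extreme event applications. arXiv:2111.07894.

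\bibitem{MP} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. In \emph{Proc. COLT}, 2009.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19, 2009.

\bibitem{PW} M.~G. Pavlides and J.~A. Wellner. Nonparametric estimation of multivariate scale mixtures of uniform densities. \emph{J. Multivariate Anal.} 107, 2012.

\bibitem{VEK} B.~P.~G. Van Parys, P.~Mohajerin Esfahani and D.~Kuhn. From data to decisions: distributionally robust optimization is optimal. \emph{Management Sci.} 67, 2021.

\bibitem{Walther} G.~Walther, A.~Ali, X.~Shen and S.~Boyd. Confidence bands for a log-concave density. arXiv:2011.03668.

\end{thebibliography}

\end{document}
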